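# Super-Resolution via Hyperpriors: Stability of All KKT Points below the Rayleigh Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Bayes framework (EBF) for the off-grid deconvolution of $k$ spikes from $m$ low Fourier coefficients. The cost is nonconvex, and the usual algorithms are only known to reach Karush–Kuhn–Tucker (KKT) points. We show that a Gamma hyperprior with shape slightly above one makes *every* KKT point a stable estimate. For arbitrary amplitudes, a suitable shape exists whenever the separation $\Delta$ satisfies $k+1/\Delta<m$. For real amplitudes with dynamic range $D$, one fixed shape works down to $\Delta=C_km^{-3/2}\sqrt{\log(Dm)}$. This is far below the Rayleigh length $1/m$, where total variation minimization fails. In contrast, with the flat or the half-Laplace hyperprior there are KKT points that miss three spikes of comparable size at a separation of order $m^{-1/2}$. On fine grids, the positive results apply to the proximal alternating linearized minimization (PALM) algorithm from any positive starting point.

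## 1. Introduction

Recovering point sources from blurred data is a basic ill-posed problem. With $m=2f_c+1$ Fourier coefficients, total variation (TV) minimization recovers signed spikes separated by $1.26/f_c$ when $f_c$ is large [2, 3]. It can fail just below $1/f_c$ [4], and it fails for opposite spikes closer than $1/(2f_c)$ [5]. Prony-type methods need no separation for exact data, but below $(1-\varepsilon)/f_c$ every method can amplify noise exponentially in the number of spikes [6].

Sparse Bayesian learning (SBL) [7] instead fits the variances of a Gaussian prior to the data. Gridless SBL and related log-determinant methods resolve close sources well in experiments [10, 11], but the theory does not explain this. In the noiseless limit the global minimizer is maximally sparse [8], and spurious local minimizers disappear when the amplitudes decay fast enough [9]. The landscape theorem of Busbib and Wiesel [12] assumes that the exact positive definite covariance is given, rather than one data vector. Xiao and Slock [13] analyze selected stationary branches for large random systems. For other nonconvex costs in deconvolution, the guarantees are local [14] or need a separation of several Rayleigh lengths [15].

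EBF adds a hyperprior to SBL. Li, Dong and Zeng [1] asked how this hyperprior can promote sparsity and also stabilize the solution. From a coordinatewise analysis of the KKT points, they recommend hyperpriors such as the half-Laplace. They also note that a Gamma hyperprior with shape $\alpha>1$ produces no zero variances. Their evidence for stability comes from deblurring experiments, and it remained open whether a KKT point of a deblurring problem must be close to the true signal.

We answer this question for one-dimensional spike deconvolution. On a grid of $n$ points we take the shape $\alpha=1+r/(2n)$ with $0<r<m$, and we pass to the continuum.

- If $1/\Delta<r<m-k$, every KKT point is stable (Theorem 3.3). With fixed relative margins, the constant does not depend on $m$ or on the amplitudes.
- For real amplitudes, the resolution improves to $\Delta^2\approx\log(Dm)/(r^2(m-r))$, up to a factor depending on $k$ (Theorem 3.5). The choice $r=m/2$ gives the exponent $3/2$.
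- For $r=0$, which covers SBL and the half-Laplace hyperprior, the conclusion fails already at $\Delta=m^{-1/2}/8$ (Theorem 3.9).

To our knowledge, these are the first resolution guarantees for all stationary points of an evidence-type cost with one data vector.

Several ingredients are classical. The limiting hyperprior is Burg's entropy [16], and the KKT equation resembles that of Tyler's estimator [19]. We use the Christoffel–Darboux formula [17], Hilbert's inequality [18], and Prüfer's phase method. Sections 3.3 and 3.4 are guided by Stieltjes' electrostatic interpretation of polynomial zeros [17].

Section 2 formulates the model. Section 3 analyzes its KKT points, Section 4 treats discretization and PALM, and Section 5 concludes.

## 2. Empirical Bayes framework

Let $\mathbb T=\mathbb R/\pi\mathbb Z$, $d\nu=d\theta/\pi$, $m=2f_c+1\ge3$ and $\mathbf f(\theta)=(e^{-2il\theta})_{|l|\le f_c}$, so that $\int\mathbf f\mathbf f^*d\nu=\mathbf I$. The unknown is $x^\dagger=\sum_{j=1}^kx_j\delta_{\theta_j}$ with $x_j\ne0$, and the data are
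$$
\boldsymbol y=\boldsymbol y^\dagger+\boldsymbol\epsilon,\qquad \boldsymbol y^\dagger=\sum_{j=1}^kx_j\mathbf f(\theta_j).
$$
The separation $\Delta$ is the smallest distance between two spikes divided by the period $\pi$, with $\Delta=1$ if $k=1$. The dynamic range is $D=\max|x_j|/\min|x_j|$.

The likelihood uses a noise covariance $\mathsf N$. Throughout, $s>0$, $\kappa\ge1$ and $L\ge k$ satisfy
$$
s\mathbf I\preceq\mathsf N\preceq\kappa s\mathbf I,\qquad\|\boldsymbol\epsilon\|^2\le Ls .
$$
An ideal low-pass filter with white noise has $\kappa=1$. A Gaussian blur, or any blur whose Fourier coefficients do not vanish for $|l|\le f_c$, takes this form after division by those coefficients. For real signals and noise, a unitary change of basis gives the real formulation of [1].

On the grid $t_l=\pi l/n$, EBF with the Gamma hyperprior of shape $\alpha$ and scale $\beta$ minimizes
$$
\tfrac12\boldsymbol y^*\mathsf S^{-1}\boldsymbol y+\tfrac12\log\det\mathsf S+\sum_{l=1}^n\mathcal H(\gamma_l),\qquad\mathcal H(\gamma)=-(\alpha-1)\log\gamma+\gamma/\beta,\tag{2.1}
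$$
where $\mathsf S=\mathsf N+\sum_l\gamma_l\mathbf f(t_l)\mathbf f(t_l)^*$. Put $\alpha=1+r/(2n)$ with $0<r<m$, and $\gamma_l=\gamma(t_l)/n$. Letting $n\to\infty$ and then $\beta\to\infty$ gives, up to a constant,
$$
\mathcal J(\gamma)=\tfrac12\boldsymbol y^*\mathsf S^{-1}\boldsymbol y+\tfrac12\log\det\mathsf S-\frac r2\int\log\gamma\,d\nu,
$$
where $\mathsf S=\mathsf N+\mathsf T$ and $\mathsf T=\int\gamma\,\mathbf f\mathbf f^*d\nu$.

Write $\boldsymbol w=\mathsf S^{-1}\boldsymbol y$, $p=\mathbf f^*\boldsymbol w$ and $q=\mathbf f^*\mathsf S^{-1}\mathbf f$. A **KKT point** of $\mathcal J$ is a positive continuous function $\gamma$ with
$$
\gamma\,(q-|p|^2)=r\quad\text{on }\mathbb T.\tag{2.2}
$$
Proposition 4.1 shows that KKT points exist and that they describe those of (2.1). The posterior mean is the measure $x^\star=\gamma p\,d\nu$.

For a measure $x$, let $\widehat x(l)=\int e^{-2il\theta}dx$. We call a KKT point **stable of order $K$** if
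$$
\sum_{|l|\le\Lambda m}\big|\widehat{x^\star}(l)-\widehat{x^\dagger}(l)\big|^2\le(K\Lambda)^K\,s\qquad\text{for all }\Lambda\ge1.\tag{2.3}
$$
Thus the error is $O(\sqrt s)$ at every super-resolution factor $\Lambda$. For fixed $K$, it follows that $x^\star\to x^\dagger$ as distributions when $s\to0$.

## 3. Sparsity and stability

### 3.1. Structure of the KKT points

Fix a KKT point, and set
$$
R=m-r,\qquad\eta=s/\min\gamma,\qquad Y=\boldsymbol y^*\boldsymbol w,\qquad Y^\dagger=(\boldsymbol y^\dagger)^*\mathsf T^{-1}\boldsymbol y^\dagger .
$$
We write $F^\#(z)=\overline{F(\bar z)}$. We will use the Schwarz formula in the following form. If $F$ is $\pi$-periodic, analytic for $\operatorname{Im}z\ge0$, and has a purely imaginary limit at $i\infty$, then
$$
F(z)=-\int\cot(z-t)\operatorname{Im}F(t)\,d\nu(t).\tag{3.1}
$$

**Lemma 3.1.** *The following statements hold.*

*(I) We have $\eta\le m/r$, $\mathsf N\preceq\kappa\eta\mathsf T$ and $\boldsymbol\epsilon^*\mathsf T^{-1}\boldsymbol\epsilon\le L\eta$. Moreover,*
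$$
R-\kappa\eta m\le\int\gamma|p|^2d\nu\le\min(R,Y),
$$
$$
Y\le(1+\kappa\eta)R,\qquad\sqrt{Y^\dagger}\le\sqrt{(1+\kappa\eta)Y}+\sqrt{L\eta}.
$$

*(II) We have $1/\gamma=|E|^2$ with $E(z)=e^{-imz}a(e^{2iz})$, where $a$ is a polynomial of degree less than $m$ without zeros in the closed unit disc. Furthermore,*
$$
\mathcal K(z,\zeta):=\mathbf f(\bar z)^*\mathsf T^{-1}\mathbf f(\zeta)=\frac{E^\#(z)E(\zeta)-E(z)E^\#(\zeta)}{2i\sin(z-\zeta)}.\tag{3.2}
$$

*(III) Write $E=|E|e^{-i\varphi}$ on $\mathbb R$. Then $d\mu=(\varphi'-r)d\nu$ is a positive measure of mass $R$, and*
$$
\log|E(\theta)|=\mathrm{const}+\int\log|\sin(\theta-t)|\,d\mu(t).\tag{3.3}
$$

*Proof.* Since $q\le m/s$, equation (2.2) gives $\gamma\ge rs/m$. Also $\mathsf T\succeq(s/\eta)\mathbf I$. Integrating (2.2) gives
$$
\int\gamma|p|^2d\nu=\boldsymbol w^*\mathsf T\boldsymbol w=R-\operatorname{Tr}(\mathsf S^{-1}\mathsf N).
$$
Together with $\mathsf T\preceq\mathsf S\preceq(1+\kappa\eta)\mathsf T$, this proves (I).

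By (2.2), $1/\gamma$ is a positive trigonometric polynomial of degree less than $m$ in $2\theta$. The Fejér–Riesz theorem provides $a$. Formula (3.2) is the Christoffel–Darboux formula for the weight $1/|a|^2$, whose $m$th orthonormal polynomial is the reversal of $a$ [17, §§11.2, 11.4].

On the diagonal, (3.2) gives $\varphi'=\gamma\,\mathcal K(\theta,\theta)\ge\gamma q\ge r$ and $\int\varphi'd\nu=m$. Applying (3.1) to $E'/E$ and integrating yields (3.3). ∎

Put $g_j=x_jE(\theta_j)$. The next lemma reduces stability to finding points where $\gamma$ is at the noise level.

**Lemma 3.2.** *Let $K_0\ge1$. Suppose that $\kappa m/r$, $L$, $Y$ and $m(\sum|g_j|)^2$ are at most $e^{K_0}$. Suppose also that every point of $\mathbb T$ is within $K_0/m$ of a point where $\gamma\le e^{K_0}s$. Then $\gamma$ is stable of order $CK_0$, with $C$ absolute.*

*Proof.* The function $a_s(z)=\sqrt s\,a(e^{2iz})$ satisfies $|a_s(z)|\le e^{K_0+2m|\operatorname{Im}z|}$. Let $\operatorname{Im}z=1/(\Lambda m)$, and choose a real $t$ within $K_0/m$ of $\operatorname{Re}z$ with $|a_s(t)|\ge e^{-K_0}$.

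By Jensen's formula, $a_s$ has at most $CK_0$ zeros in the disc of radius $4K_0/m$ about $t$. Divide $a_s$ by their Blaschke product for this disc. By Harnack's inequality, the quotient has modulus at least $e^{-CK_0}$ at $z$. The zeros lie below the real axis, so each Blaschke factor has modulus at least $1/(8K_0\Lambda)$ at $z$. Hence
$$
|a(\zeta)|\ge(CK_0\Lambda)^{-CK_0}s^{-1/2}\qquad\text{for }|\zeta|=e^{-2/(\Lambda m)}.\tag{3.4}
$$

Let $h=x^\star-x^\dagger$ and $\Phi(\zeta)=\sum_{l\ge0}\widehat h(l-f_c)\zeta^l$. The first $m$ coefficients of $\Phi$ form the vector $\boldsymbol\epsilon-\mathsf N\boldsymbol w$, whose squared norm is at most $2s(L+\kappa Y)$. Since $|a|^2\le m/(rs)$ on the unit circle, the first $m$ coefficients of $a\Phi$ have norm at most $e^{CK_0}$.

For $l\ge m$, the $l$th coefficient of $a\Phi$ equals
$$
\int a(e^{2i\theta})e^{-2i(l-f_c)\theta}\,dh(\theta).
$$
This is a Fourier coefficient of $a\gamma p$, whose squared $L^2$ norm is at most $Y$, plus a term of modulus at most $\sum|g_j|$. The mean square of $a\Phi$ on the circle in (3.4) is therefore at most $\Lambda e^{CK_0}$.

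Dividing by $a$ and using Parseval's identity bounds the part of (2.3) with $l\ge-f_c$. The same argument for $\bar h$ bounds the rest. ∎

### 3.2. Stability down to the Rayleigh length

**Theorem 3.3.** *Let the amplitudes be arbitrary complex numbers, and suppose that for some $\delta>0$*
$$
1/\Delta+\delta m\le r\le m-k-\delta m .
$$
*There is $C=C(\delta,\kappa)$ such that every KKT point has the following properties.*

*(I) It is sparse, in the sense that $\nu\{\gamma>Cs\}\le CL/m$.*

*(II) It is stable of order $CL$.*

*Proof.* The inequality of Montgomery and Vaughan [18, Theorem 1] states that, for all complex $z_j$,
$$
\Big|\sum_{j\ne l}\frac{\bar z_jz_l}{\sin(\theta_j-\theta_l)}\Big|\le\frac1\Delta\sum_j|z_j|^2 .
$$
We apply it to both terms of (3.2) and obtain
$$
Y^\dagger\ge\sum_j|x_j|^2\mathcal K(\theta_j,\theta_j)-\frac1\Delta\sum_j|g_j|^2 .
$$
By (2.2), $\mathcal K(\theta,\theta)\ge q=|p|^2+r|E|^2$. Hence
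$$
\sum_j|x_jp(\theta_j)|^2+\Big(r-\frac1\Delta\Big)\sum_j|g_j|^2\le Y^\dagger.\tag{3.5}
$$
Since $Y=\sum_j\bar x_jp(\theta_j)+\boldsymbol\epsilon^*\boldsymbol w$, it follows that $Y\le\sqrt{kY^\dagger}+\sqrt{L\eta Y}$. For $Y\ge k$, Lemma 3.1(I) now gives
$$
\sqrt Y\le\sqrt{k(1+\kappa\eta)}+2\sqrt{L\eta},\tag{3.6}
$$
and for $Y<k$ this is trivial.

Because $\eta\le1/\delta$, the quantities $Y$, $Y^\dagger$ and $m\sum|g_j|^2$ are at most $CL$. If $\kappa\eta\le\delta/4$, then $Y\ge R-\kappa\eta m\ge k(1+3\delta/4)$, and (3.6) forces $L\eta\ge1/C$. Thus in all cases
$$
\min\gamma\le CLs.\tag{3.7}
$$

For (I), put $\gamma_0=2\kappa s/\delta$, $\gamma_+=(\gamma-\gamma_0)_+$ and $\mathsf W=\int\gamma_+\mathbf f\mathbf f^*d\nu$. Then $\mathsf S\preceq\mathsf W+(\gamma_0+\kappa s)\mathbf I$. Each eigenvalue of $\mathsf W$ is an average of $\gamma_+$ against a probability density $|\mathbf f^*\boldsymbol v|^2$, and over an orthonormal eigenbasis these densities sum to $m$. Jensen's inequality therefore gives
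$$
\begin{aligned}
\int\gamma_+q\,d\nu&\ge\operatorname{Tr}\big[\mathsf W(\mathsf W+(\gamma_0+\kappa s)\mathbf I)^{-1}\big]\\
&\ge m\int\frac{\gamma_+}{\gamma+\kappa s}d\nu\ge m\Big(1-\frac\delta2\Big)\int\frac{\gamma_+}\gamma d\nu .
\end{aligned}
$$
By (2.2), the left side is at most $r\int(\gamma_+/\gamma)d\nu+Y$. Hence $\nu\{\gamma>2\gamma_0\}\le4Y/(\delta m)$, which proves (I).

Finally, apply Lemma 3.2 with $K_0$ a large multiple of $L$. Its last hypothesis follows from (I) if $CL<m$, and from (3.7) otherwise. ∎

**Remark 3.4.** Admissible $r$ and $\delta$ exist exactly when $k+1/\Delta<m$. This condition is sharp up to one measurement. Indeed, for $m=2k-1$, a train of $k$ equal equispaced spikes has the same data as each of its translates, while $k+1/\Delta=m+1$.

If $s$ is chosen as a bound for $\|\boldsymbol\epsilon\|^2$, we may take $L=k$. The constant in (2.3) then depends only on $k,\Lambda,\delta,\kappa$. By [6], some exponential growth in $k$ is unavoidable in this range of separations.

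### 3.3. Stability below the Rayleigh length

**Theorem 3.5.** *For each $k$ there is $C_k$ with the following property. Suppose that the amplitudes are real, that $\min(r,m-r)\ge C_k$, and that*
$$
(m-r)\,r^2\Delta^2\ge C_k\log(Dm).\tag{3.8}
$$
*Then every KKT point is stable of order $C_k(m+\log(\kappa L))$.*

We argue by contradiction. If $\gamma$ stays far above the noise level, (2.2) becomes a Riccati equation with poles at the spikes. A spike with a large residue either has mass of $\mu$ next to it, or is shielded by its neighbors. Concavity of the potential (3.3) bounds the mass near shielded spikes. A rational test function then bounds all the remaining mass, contradicting $\mu(\mathbb T)=R$.

In this subsection $c,C>0$ depend only on $k$, and $P$ denotes a quantity $m^C$. They may change from line to line. By (3.8), $1/\Delta\le P$. Distances are measured modulo $\pi$.

Call a function $\phi$ *elementary* if it is a constant times $e^{ilz}\prod\sin(z-\zeta)^{\pm1}$, with $|l|\le C$ and at most $C$ factors. The following facts can be checked factor by factor.

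- **(E1)** We have $|\phi'/\phi|\le C(1+1/d)$, where $d$ is the distance to the zeros and poles. The argument of $\phi$ has variation at most $C$ on a real period.
- **(E2)** Let $\ell\le1$ and $|z_1-z_2|\le C\ell$. If $z_1$ is at distance at least $c\ell$ from the poles, and $z_2$ is at distance at least $c\ell$ from the zeros, then $|\phi(z_1)|\le C|\phi(z_2)|$.

Define
$$
g(z)=\sum_j\frac{g_j}{\sin(z-\theta_j)},\qquad p^\dagger(z)=\sum_jx_j\mathcal K(z,\theta_j)=\frac{E^\#g-Eg^\#}{2i}.
$$
The last equality uses that the $x_j$ are real. The function $g$ is elementary. On $\mathbb R$, write $g=|g|e^{-i\psi}$ and $\chi=\varphi-\psi$. Then
$$
u:=p^\dagger/|E|=|g|\sin\chi,\qquad\int u^2d\nu=Y^\dagger .
$$

**Lemma 3.6.** $\sum_j|g_j|\le P\sqrt{Y^\dagger}$.

*Proof.* Choose a real interval of length $c$ at distance $c$ from the zeros and poles of $g$. On it, $|g|$ is comparable to a constant $g_*$, and $|\psi'|\le C\le r/2$. Thus $\chi'\ge r/2$, while $\chi$ increases by at most $Cm$. So $|\sin\chi|\ge cr/m$ on half of the interval, and $g_*\le P\sqrt{Y^\dagger}$.

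By (E2), $|g(z)\prod_l\sin(z-\theta_l)|\le Cg_*$ on $\mathbb R$. Evaluating at $\theta_j$ gives $|g_j|\le Cg_*\Delta^{1-k}$. ∎

Let $t_*=m^{-A}$, where $A=A(k)$ will be so large that $Pt_*$ is as small as needed. The constants $c,C,P$ do not depend on $A$. By Lemmas 3.1, 3.2 and 3.6, Theorem 3.5 holds if $(\kappa+L)\eta>t_*^{22}$. For the rest of this subsection we therefore **assume that $(\kappa+L)\eta\le t_*^{22}$**.

From $\mathsf T\boldsymbol w=\boldsymbol y-\mathsf N\boldsymbol w$ we get
$$
\|\mathsf T^{1/2}\boldsymbol w-\mathsf T^{-1/2}\boldsymbol y^\dagger\|\le\sqrt{L\eta}+\kappa\eta\sqrt m .
$$
Also $\|\mathbf I-\mathsf T^{1/2}\mathsf S^{-1}\mathsf T^{1/2}\|\le\kappa\eta$. Hence $Y^\dagger\le2m$ and $|g_j|\le P$, and (2.2) continues analytically to
$$
\mathcal K(z,z)-p^\dagger(z)^2-rE(z)E^\#(z)=\mathbf f(\bar z)^*\mathsf T^{-1/2}\mathsf Z\,\mathsf T^{-1/2}\mathbf f(z),\qquad\|\mathsf Z\|\le t_*^{10}.
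$$
The right side has modulus at most $t_*^{10}\mathcal K(z,\bar z)$.

Put $B=E^\#/E$ and $v=p^\dagger/E$. The function $B$ is a finite Blaschke product in $e^{2iz}$. For $z=t+ih$ with $h>0$, formula (3.2) gives
$$
\mathcal K(z,\bar z)=\frac{|E(z)|^2(1-|B(z)|^2)}{2\sinh2h},
$$
and Julia's lemma gives $1-|B(z)|^2\le4h\varphi'(t)$. Therefore
$$
v^2=\frac{B'}{2i}-rB-\mathcal E,\qquad|\mathcal E(t+ih)|\le t_*^{10}\min\{1/h,\varphi'(t)\}.\tag{3.9}
$$
On the real axis this says
$$
|\varphi'-r-u^2|\le t_*^{10}\varphi'.\tag{3.10}
$$
In particular, $d\mu_0=u^2d\nu$ differs from $\mu$ by at most $mt_*^{10}$ in total variation.

Next, set
$$
H=-gv,\qquad V=\frac{g\,(g^\#)'-g'g^\#}{2i}-rgg^\#,\qquad\rho_j=x_jp^\dagger(\theta_j).
$$
The function $H$ is $\pi$-periodic and vanishes at $i\infty$. Its only singularities in the closed upper half-plane are simple poles at the $\theta_j$, with residues $-\rho_j$. On $\mathbb R$ we have $\operatorname{Im}H=-u^2$ and $V=|g|^2(\psi'-r)$. Substituting $g^\#=Bg-2iv$ into $V$ and using (3.9) gives the Riccati equation
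$$
H^2+H'-2(g'/g+ir)H=V-g^2\mathcal E.\tag{3.11}
$$

Call a spike *heavy* if $\rho_j\ge3$, *faint* if $|g_j|\le t_*^3$, and *visible* if it is not faint. By (3.2), $\rho_j=|g_j|^2\varphi'(\theta_j)+O(P|g_j|)$. Since $\rho_j^2=|g_j|^2u(\theta_j)^2$, inequality (3.10) gives
$$
\rho_j^2=(1+O(t_*^{10}))\rho_j+O(P|g_j|).
$$
Thus $|\rho_j|\le P$ for all spikes, and $|\rho_j|\le2$ for faint ones. A heavy spike has $|g_j|\ge1/P$ and $\varphi'(\theta_j)\le P$, so it is visible.

The poles of $V$ have order at most two, and every term of $V$ that is singular at $\theta_j$ contains $g_j$ or $\bar g_j$. Define $V_0$ by subtracting from $V$ its principal parts at the faint spikes, written with $\csc^2(z-\theta_j)$ and $\cot(z-\theta_j)$. Then $V_0$ is elementary, is real on $\mathbb R$, and has poles only at visible spikes. For $|\operatorname{Im}z|\le1$,
$$
|V-V_0|\le Pt_*^3/\operatorname{dist}(z,\text{faint spikes})^2.\tag{3.12}
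$$

**Lemma 3.7.** *Let $I_j=[\theta_j-t_*,\theta_j+t_*]$.*

*(I) If $\theta_j$ is faint, then $\mu(I_j)\le3$.*

*(II) If $\theta_j$ is heavy, then $V_0>1$ on $I_j\setminus\{\theta_j\}$, $\mu(I_j)\le1$, and $\int_{I_j}\big|\log|t-\theta_j|\big|\,d\mu\le CA\log m$.*

*(III) If $V_0>1$ on an interval at distance at least $t_*$ from the visible spikes, then this interval has $\mu$-mass at most $C$.*

*(IV) There is $b_0=b_0(k)\ge1$ such that every real interval of length $b_0/(4r)$ contains a point with $V_0<1$. For $1/r\le h\le k/r$,*
$$
|H(\theta_j+ih)|\le Cr\big(1+\mu\{|t-\theta_j|\le b_0/r\}\big).
$$

*(V) Let $0<h=\operatorname{Im}z\le1/r$ and $M\ge1/h$. If $|V-g^2\mathcal E|\le M^2$ within distance $h/2$ of $z$, then $|H(z)|\le CM$.*

*Proof.* In (I) and (II) we translate so that $\theta_j=0$.

*Proof of (I).* Let $\phi=\varphi-\varphi(0)$. By (3.2) and (3.10), on $I_j$ we have
$$
\phi'\le P+Ct_*^6\sin^2\phi/t^2 .
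$$
Keep this value of $P$. On the line $\phi=\pi+2Pt$ with $t>0$, the right side is less than $2P$, so $\phi$ cannot reach this line. The same argument applies for $t<0$.

*Proof of (II).* Let $G(z)=\int\cot(z-t)d\mu_0(t)$. By (3.1), $H=G-\sum_l\rho_l\cot(z-\theta_l)$. For $z=ih$ with $0<h\le t_*$, we have $|g^2\mathcal E|\le Pt_*/h^2$ and
$$
H=G-\frac{\rho_j}z+O(P),\qquad H'=G'+\frac{\rho_j}{z^2}+O(P),\qquad\frac{g'}g+ir=-\frac1z+O(P).
$$
Letting $h\to0$ in (3.11) determines the leading coefficient of $V$ up to $O(Pt_*)$, and the remaining part of $V$ is $O(P/|z|)$. Hence
$$
z^2V=\rho_j^2-\rho_j+O(Pt_*)\qquad\text{for }|z|\le t_*,
$$
which proves the claim on $V_0$.

Put $\phi(h)=h|G(ih)|$. Equation (3.11) now reads
$$
G^2+G'-2(\rho_j-1)G/z=O(Pt_*)(1+\phi)/h^2 .
$$
Positivity of $\mu_0$ gives $|G'|\le|\operatorname{Im}G|/h$. Since $\rho_j\ge3$, we obtain $3\phi\le\phi^2+Pt_*(1+\phi)$. The function $\phi$ is continuous with $\phi(0+)=0$, so it stays below $1/100$.

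It follows that $\mu_0(I_j)\le3\phi(t_*)\le0.03$ and $\int_{I_j}\varphi'dt<\pi/2$. Each zero of $E$ contributes to this integral the angle under which it sees $I_j$. So $E$ has no zero within $t_*/2$ of the origin. Therefore $\varphi'\le|E'/E|\le Cm/t_*$ for $|t|\le t_*/4$, and the logarithmic bound follows.

*Proof of (III).* By (I), we may remove the intervals $I_l$ of the faint spikes. On what remains, $V>1/2$ by (3.12). Wherever $\chi\in\pi\mathbb Z$ we have $u=0$, so (3.10) gives
$$
|g|^2\chi'=|g|^2(\varphi'-r)-V\le Pt_*^8-\tfrac12<0 .
$$
Thus $\chi$ increases by at most $\pi$ on each remaining piece. By (E1), $\varphi=\chi+\psi$ increases by at most $C$.

*Proof of (IV).* For $b_0$ large, the given interval contains a subinterval $J$ of length $1/r$, at distance at least $1/r$ from the zeros and poles of $g$, on which $|g'/g|\le r/2$. There $V<0$, so $V_0<1$.

On $J$, $|g|$ is comparable to a constant $g_*$, and (3.10) gives $\chi'\ge c(r+g_*^2\sin^2\chi)$. So $\chi$ gains $\pi$ over every length $C/(g_*\sqrt r)$. Hence $g_*\le C\sqrt r\,(1+\mu(J))$.

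Choose $J$ within $b_0/r$ of $\theta_j$. At $\theta_j+ih$ we have $|g|\le Cg_*$ by (E2), and $|v|^2\le Cr$ by (3.9) and Cauchy's estimate for $B'$. This bounds $H=-gv$.

*Proof of (V).* Take a circle about $z$, of radius between $h/8$ and $h/4$, at distance at least $ch$ from the zeros of $g$. Near this circle, (3.11) gives $|H'+H^2|\le M^2+CM|H|$. Thus $w=1/H$ satisfies $|w'-1|\le1/2$ wherever $M|w|$ is small.

Suppose $M|w|$ were sufficiently small at a point of the circle. Along the path $\dot z=-w/|w|$, the modulus $|w|$ would reach zero within distance $2|w|$. This would be a pole of $H$, which is impossible. So $|H|\le CM$ on the circle, and the maximum principle completes the proof. ∎

We now classify the heavy spikes. Fix a small $\delta>0$ and a large $n_0$, to be chosen in this order and before $A$. The constants $C$ do not depend on these choices, whereas $C'$ may depend on $\delta,n_0,A$.

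The visible spikes cut $\mathbb T$ into *gaps*, and the two gaps adjacent to a heavy spike are its *sides*. A side of length $b$ is *long* if $b\ge b_0/r$. It is *open* if it is long, or if the nine tenths of it nearest to the spike have $\mu$-mass at least $n_0$.

By Lemma 3.7(II)–(IV), an open side contains a first point where $V_0=1$, which we call its *turning point*. The distance $d$ of this point from the spike satisfies
$$
t_*\le d\le\min(0.9b,\ b_0/r),
$$
and $d\le b/4$ on a long side. The mass between the spike and the turning point is at most $C$.

Call a heavy spike *free* if it has an open side, and *blocked* otherwise. For a free spike, let $\xi_j$ be its nearest turning point and put $d_j=|\xi_j-\theta_j|$. Finally, set
$$
M_0=1+\frac{\log(Dm)}{(r\Delta)^2}.
$$

**Lemma 3.8.** *If $\theta_j$ is blocked, then $\mu\{|t-\theta_j|\le b_0/r\}\le C'M_0$. If $\theta_j$ is free and $0<\vartheta<1$, then*
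$$
\mu\{|t-\theta_j|\le\vartheta d_j\}\le C\vartheta R+C'M_0 .
$$

*Proof.* Let $\theta_j=0$, with visible neighbors at $-b_-$ and $b_+$. Visible spikes satisfy $t_*^3<|x_lE(\theta_l)|\le P$. Therefore
$$
\log|E(0)|-\log|E(\pm b_\pm)|\le C'\log(Dm).\tag{3.13}
$$

Suppose first that the spike is blocked, so that $\pi\Delta\le b_\pm<b_0/r$. Define
$$
\lambda(t)=\log|\sin t|-\frac{b_+\log|\sin(t+b_-)|+b_-\log|\sin(t-b_+)|}{b_-+b_+}.
$$
By (3.3) and (3.13), $\int\lambda\,d\mu\le C'\log(Dm)$.

The interval $[-0.9b_-,0.9b_+]$ has mass at most $2n_0$, and $\lambda\ge\log|\sin t|$. By Lemma 3.7(II), this interval contributes at least $-C'\log m$. On $[0.9b_+,b_+]$,
$$
\lambda(t)\ge\frac{b_-}{b_-+b_+}\Big(\log\frac{\sin t}{\sin(b_+-t)}-\frac{b_+}t\Big)\ge\frac{b_-}{2(b_-+b_+)},
$$
and a symmetric bound holds on $[-b_-,-0.9b_-]$. Outside $[-b_-,b_+]$, concavity of $\log|\sin|$ gives
$$
\lambda(t)\ge\frac{b_-b_+}{2(|t|+b_-+b_+)^2}.
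$$
Thus, off the first interval, $\lambda$ is nonnegative, and it is at least $c(r\Delta)^2$ for $|t|\le b_0/r$. The first claim follows.

Now let the spike be free. If both sides are open, then $[-d_j,d_j]$ has mass at most $C$. Otherwise, suppose by symmetry that only the right side is open. Then $\pi\Delta\le b_-<b_0/r$, and $[-0.9b_-,d_j]$ has mass at most $n_0+C$. So we may assume $\vartheta d_j>0.9b_-$.

Take $\lambda(t)=\log|\sin t|-\log|\sin(t+b_-)|$ on the period centered at $-b_-/2$. Again $\int\lambda\,d\mu\le C'\log(Dm)$, and $[-0.9b_-,d_j]$ contributes at least $-C'\log m$. To the right of this interval, $\lambda\ge-b_-/d_j$. To its left, $\lambda\ge0$, and $\lambda\ge cb_-/(\vartheta d_j)$ on $[-\vartheta d_j,-0.9b_-]$. Hence
$$
\mu([-\vartheta d_j,-0.9b_-])\le C\vartheta R+C'(d_j/b_-)\log(Dm)\le C\vartheta R+C'M_0.\qquad∎
$$

*Proof of Theorem 3.5.* If two of the points $\xi_j$ lie in one gap of length $b$, they are ordered as $\theta_j<\xi_j<\xi_l<\theta_l$. In a long gap they are at least $b/2$ apart. In any other gap, the mass between them is at least $n_0-C$.

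*Step 1: the test function.* For a free spike, let $4\ell_j$ be the distance from $\xi_j$ to the nearest visible spike or other point $\xi_l$. Put $h_j=\delta\ell_j$ and $z_j=\xi_j+ih_j$. Let $\xi_j'$ be the point at distance $h_j$ from $\xi_j$ towards $\theta_j$. We take $\delta\le1/(8b_0)$, so that $h_j\le1/(4r)$.

At distance at least $t_*$ from all spikes we have $u^2\le P/t_*^2$. With Lemma 3.7(I) and the preceding paragraph, this gives $\ell_j\ge t_*^2/P$. Hence $h_j\ge t_*^3$.

For a blocked spike, put $\xi_j'=\theta_j$ and $z_j=\theta_j+i\,j/r$. Define
$$
\omega=\prod_{j\text{ heavy}}\omega_j,\qquad\omega_j(z)=\frac{\sin(z-\theta_j)\sin(z-\xi_j')}{\sin(z-z_j)\sin(z-\bar z_j)}.
$$
For real $t$, with constants independent of $\delta$,
$$
\begin{aligned}
\omega_j(t)&\asymp\frac{|t-\theta_j|}{|t-\xi_j|+h_j}&&\text{if $\theta_j$ is free and }t\notin[\theta_j,\xi_j],\\
\omega_j(t)&\asymp\min(1,r|t-\theta_j|)^2&&\text{if $\theta_j$ is blocked.}
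\end{aligned}\tag{3.14}
$$

Let $\sigma_j$ be the residue of $\omega H$ at $z_j$. Subtracting the poles and applying (3.1), we get
$$
\begin{aligned}
\omega H(z)={}&\int\cot(z-t)\,\omega(t)\,d\mu_0(t)-\sum_l\rho_l\omega(\theta_l)\cot(z-\theta_l)\\
&+\sum_j\big[\sigma_j\cot(z-z_j)+\bar\sigma_j\cot(z-\bar z_j)\big].
\end{aligned}\tag{3.15}
$$
Since $H(i\infty)=0$, the coefficients in (3.15) sum to zero. Denote their total variation by
$$
X=\int|\omega|d\mu_0+\sum_l|\rho_l\omega(\theta_l)|+2\sum_j|\sigma_j| .
$$

The set $\{\omega<0\}$ has mass at most $C$ and contains no visible spike. Moreover, $\omega$ vanishes at the heavy spikes. The other visible spikes have $\rho_l<3$, and the faint ones have $|\rho_l|\le2$. So the negative real coefficients in (3.15) total at most $C\sup_{\mathbb R}|\omega|$, and
$$
X\le C\sup_{\mathbb R}|\omega|+4\sum_j|\sigma_j|.\tag{3.16}
$$

*Step 2: the size of $\omega$.* For a free spike, the elementary function $\sin(z-\theta_j)\prod_{l\ne j}\omega_l(z)$ has no zero or pole within $3\ell_j$ of $\xi_j$. Write its modulus at $\xi_j$ as $\ell_jW_j$. By (E2), its modulus is comparable to $\ell_jW_j$ for $|z-\xi_j|\le2\ell_j$. We claim that
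$$
W_j\le C(1+X/n_0).\tag{3.17}
$$

Let $b$ be the length of the gap containing $\xi_j$. If no other $\xi_l$ in this gap is within $b/20$ of $\xi_j$, then $\ell_j\ge cd_j$, and $|\xi_j-\xi_l|\ge d_l/20$ for every other free spike. In this case (3.14) gives $W_j\le C$.

Otherwise, $\xi_j$ and $\xi_l$ are both at distance at least $b/20$ from the ends of the gap, and $4\ell_j=4\ell_l=|\xi_j-\xi_l|$. By (3.14), $\omega\ge cW_j$ between them. The mass there is at least $n_0-C$, so $X\ge cn_0W_j$. This proves (3.17).

On the circle $|z-\xi_j|=\ell_j$ we have $|\omega|\le CW_j$, and on its real diameter $|\omega|\le CW_j/\delta$. For a blocked spike, $|\omega|\le C$ on the circles of radius $1/(4r)$ about $z_j$ and $\bar z_j$. Outside all these circles, $\omega$ is periodic and analytic, with finite limits at $\pm i\infty$. The maximum principle therefore gives
$$
\sup_{\mathbb R}|\omega|\le\frac C\delta\Big(1+\frac X{n_0}\Big).\tag{3.18}
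$$

*Step 3: the residues.* For a blocked spike, the residue of $\omega$ at $z_j$ is $O(1/r)$. Lemmas 3.7(IV) and 3.8 give $|\sigma_j|\le C'M_0$.

For a free spike, $|\omega|\asymp W_j$ on the disc of radius $\ell_j/2$ about $\xi_j+i\ell_j$. On this disc, (3.15) gives $|H|\le CM_j$, where
$$
M_j=\frac{X}{\ell_jW_j}+\frac1{\ell_j}.
$$
At heights $h$ between $t_*^3/2$ and $1$, the bounds (3.9) and (3.12) give $|g^2\mathcal E|+|V-V_0|\le C/h^2$.

Choose a point in the inner half of the disc at distance $c\ell_j$ from the zeros of $g$ and $V_0$. There (3.11) and Cauchy's estimate give $|V_0|\le CM_j^2$. Since $V_0$ has no pole within $4\ell_j$ of $\xi_j$, (E2) extends this bound to $|z-\xi_j|\le\ell_j$.

Now $V_0(\xi_j)=1$, so Schwarz's lemma gives $|V_0|\le1+C\delta M_j^2$ for $|z-\xi_j|\le2h_j$. By Lemma 3.7(V),
$$
|H(z_j)|\le C\sqrt\delta\,M_j+C/h_j .
$$
The residue of $\omega$ at $z_j$ is $O(\ell_jW_j)$. Hence
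$$
|\sigma_j|\le C\sqrt\delta\,X+CW_j/\delta.\tag{3.19}
$$

*Step 4: the contradiction.* Combining (3.16)–(3.19) gives
$$
X\le C\sqrt\delta\,X+\frac C\delta\Big(1+\frac X{n_0}\Big)+C'M_0 .
$$
Choose $\delta$ small and then $n_0$ large, so that $X\le C'M_0$.

Remove from $\mathbb T$ the intervals $[\theta_j,\xi_j]$ and the neighborhoods in Lemma 3.8. This removes mass at most $C\vartheta R+C'M_0$. On the rest, $\omega\ge c\vartheta^k$ by (3.14). For a small $\vartheta=\vartheta(k)$ we obtain $X\ge cR-C'M_0$. Consequently,
$$
m-r=R\le C'\Big(1+\frac{\log(Dm)}{(r\Delta)^2}\Big).
$$
For $C_k$ large, this contradicts the hypotheses. ∎

### 3.4. Flat and half-Laplace hyperpriors

For $\alpha=1$, the continuum variable $\gamma$ is a nonnegative measure, and the cost is
$$
\mathcal J_0(\gamma)=\tfrac12\boldsymbol y^*\mathsf S^{-1}\boldsymbol y+\tfrac12\log\det\mathsf S+\gamma(\mathbb T)/\beta .
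$$
A finite $\beta$ gives the half-Laplace hyperprior, and $\beta=\infty$ gives SBL. The KKT conditions require $Q=q-|p|^2+2/\beta$ to be nonnegative on $\mathbb T$ and to vanish on the support of $\gamma$.

**Theorem 3.9.** *Let $0<\Delta\le m^{-1/2}/8$, $\beta\in(0,\infty]$ and $\mathsf N=s\mathbf I$. There is a real signal with spikes at $0,\pm\pi\Delta$ and $D\le2$ that has the following property. For exact data and all small $s$, $\mathcal J_0$ has a KKT point whose posterior mean vanishes on a fixed neighborhood of $[-\pi\Delta,\pi\Delta]$.*

*Proof.* Put $b=\pi\Delta$. For any $m+1$ distinct points $t_l$, the residue theorem gives
$$
\sum_l\frac{\mathbf f(t_l)}{\prod_{l'\ne l}\sin(t_l-t_{l'})}=0 .
$$
Take the points $0,\pm b$, together with $m-2$ points of $[\pi/4,3\pi/4]$ that are symmetric about $\pi/2$. Let $\boldsymbol y$ be the sum of the three terms at $0,\pm b$.

The outer amplitudes are equal. If $\Pi(\theta)$ is the product of $\sin(\theta-t_l)$ over the other $m-2$ points, the middle amplitude is larger in modulus by the factor $2\cos b\,|\Pi(b)/\Pi(0)|$. This factor lies in $[1,2]$, because $\log|\Pi|$ is even and has second derivative in $[-7m,0]$ on $[-b,b]$.

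Now minimize $\mathcal J_0$ over the measures $\sum_{l=1}^{m-2}\gamma_l\delta_{t_l}$ with $\gamma_l\ge0$ and $t_l\in[b,\pi-b]$. A minimizer exists by coercivity. Below, the constants may depend on everything except $s$. The representation of $\boldsymbol y$ just constructed shows that $2\mathcal J_0\le2\log s+C$ at the minimizer.

Let $\mathbf F$ have the columns $\mathbf f(t_l)$, and let $\boldsymbol z$ be the posterior mean vector. Then
$$
2\mathcal J_0=\frac{\|\boldsymbol y-\mathbf F\boldsymbol z\|^2}s+\sum_l\Big(\frac{|z_l|^2}{\gamma_l}+\frac{2\gamma_l}\beta\Big)+\log\det\mathsf S,\tag{3.20}
$$
with $0/0=0$. Since $\det\mathsf S\ge s^m$, we get $\boldsymbol y-\mathbf F\boldsymbol z\to0$.

Test this relation against the trigonometric polynomial
$$
\Pi_l(\theta)=\sin(\theta-b)\sin(\theta+b)\prod_{l'\ne l}\sin(\theta-t_{l'}),
$$
which lies in the observed band. Since $|\Pi_l(0)|\ge c$, we obtain $|z_l\Pi_l(t_l)|\ge c$.

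Put $\mathcal V=\prod_{l<l'}|\sin(t_l-t_{l'})|$ and $\mathcal W=\prod_l|\sin(t_l-b)\sin(t_l+b)|$. By the Cauchy–Binet formula, $\det\mathsf S\ge cs^2\mathcal V^2\prod\gamma_l$. Hence (3.20) yields
$$
C\ge\sum_l\Big(\frac{|z_l|^2}{\gamma_l}+\log\gamma_l\Big)+2\log\mathcal V\ge-C-2\log\mathcal V-2\log\mathcal W .
$$
So the $t_l$ stay away from each other and from the endpoints, and $c\le\gamma_l\le C$. The minimizer is therefore interior, which gives $Q(t_l)=Q'(t_l)=0$.

Take any sequence $s\to0$ along which the positions and weights converge. The limiting columns represent $\boldsymbol y$ exactly. Comparing (3.20) with the cost of the limiting measure shows that
$$
s\|\boldsymbol w\|^2=\|\boldsymbol y-\mathbf F\boldsymbol z\|^2/s\to0 .
$$
Thus $sQ(\theta)$ converges in $C^2$ to the squared distance from $\mathbf f(\theta)$ to the span of the limiting columns. By the nonsingularity of confluent Vandermonde matrices, this function vanishes only at the limiting $t_l$, and its second derivative is positive there. Hence $Q\ge0$ for small $s$, and the minimizer is a KKT point. ∎

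Table 1 collects the results of this section.

**Table 1.** *KKT points under the Gamma hyperprior with $\alpha=1+r/(2n)$.*

| Shape | Signal | KKT points |
|---|---|---|
| $r=0$ | three spikes, $D\le2$, $\Delta=m^{-1/2}/8$ | some miss all spikes |
| $1/\Delta<r<m-k$ | arbitrary amplitudes | all are stable |
| $r=m/2$ | real amplitudes, $\Delta\ge C_km^{-3/2}\sqrt{\log(Dm)}$ | all are stable |

## 4. Numerical algorithm

### 4.1. Discretization

Since $\mathcal H'(0^+)=-\infty$, the KKT points of (2.1) are the positive solutions of
$$
n\gamma_l\,Q(t_l)=r,\qquad Q=q-|p|^2+2/\beta.\tag{4.1}
$$
For finite $\beta$, the cost tends to infinity at the boundary of the orthant and at infinity. So such points exist. The true spikes need not lie on the grid.

**Proposition 4.1.** *Fix $\boldsymbol y$, $\mathsf N$, $r\in(0,m)$ and $\varepsilon>0$. For every sufficiently large finite $\beta$ there is $n(\beta)$ with the following property. If $n\ge n(\beta)$, every KKT point of (2.1) satisfies $\max_l|n\gamma_l-\gamma(t_l)|\le\varepsilon$ for some KKT point $\gamma$ of $\mathcal J$.*

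*Proof.* First fix $\beta$. The trigonometric polynomials $Q$ in (4.1) have bounded degree and bounded coefficients, because $\mathsf S\succeq s\mathbf I$. So along a subsequence of any sequence $n\to\infty$, they converge uniformly to some $Q_\infty\ge0$.

Summing (4.1) gives $(2/\beta)\sum\gamma_l\le r+\|\boldsymbol y\|^2/s$. By Fatou's lemma, $1/Q_\infty$ is integrable, and hence $Q_\infty>0$. Thus $n\gamma_l$ converges uniformly to a solution $\gamma=r/Q_\infty$ of
$$
\gamma\,(q-|p|^2+2/\beta)=r.\tag{4.2}
$$

It remains to bound these solutions above and below, uniformly in $\beta\ge1$. Equation (4.2) gives $\gamma\ge c$, so $\mathsf S\preceq C\mathsf T$. Formulas (3.2) and (3.3) still hold, since they use only that $1/\gamma$ is a positive trigonometric polynomial of degree less than $m$.

As $E$ has bounded coefficients, (3.2) on the line $\operatorname{Im}z=1$ gives $\|\mathsf T^{-1}\mathbf f(\theta)\|\le C|E(\theta)|$. The vector $\mathsf T\boldsymbol w=\boldsymbol y-\mathsf N\boldsymbol w$ is bounded, so $\gamma|p|^2\le C$. Therefore $0\le\varphi'\le C\gamma q\le C$, and (3.3) bounds the oscillation of $\log\gamma$.

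Finally, if $\min\gamma\to\infty$, then $\int\gamma q\,d\nu\to m$ and $\int\gamma|p|^2d\nu\to0$. This contradicts (4.2), because $r<m$. The solutions therefore form a relatively compact family, and their limit points as $\beta\to\infty$ satisfy (2.2). ∎

### 4.2. Convergence analysis

For the convex function $\mathcal H$, the PALM step of [1], without thresholding, is
$$
\gamma_l^+=\arg\min_{\gamma>0}\ \frac{|\gamma_lp(t_l)|^2}{2\gamma}+\frac{q(t_l)}2\gamma+\mathcal H(\gamma)+\frac\tau2(\gamma-\gamma_l)^2,\qquad\tau>0 .
$$

**Corollary 4.2.** *Assume the hypotheses of Theorem 3.3 or 3.5, and fix the data and $\Lambda\ge1$. Let $\beta$, and then $n$, be sufficiently large. From any positive starting point, the PALM iterates stay in a compact subset of the open orthant. The posterior mean at every accumulation point satisfies (2.3) for this $\Lambda$, with the right side doubled.*

*Proof.* Without the proximal term, the sum of the minimized functions majorizes (2.1), up to a constant, with equality at the current iterate. So the cost decreases by at least $\frac\tau2\|\boldsymbol\gamma^+-\boldsymbol\gamma\|^2$, as in [1, Section 4.3].

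The sublevel sets are compact in the open orthant, and the steps tend to zero. Passing to the limit in the optimality condition of the step gives (4.1). The claim now follows from Proposition 4.1, since the posterior mean depends continuously on the variances. ∎

## 5. Conclusions

In spike deconvolution, the hyperprior decides whether a KKT point can be trusted. The flat and half-Laplace hyperpriors allow exactly sparse variances, but they admit wrong KKT points far above the Rayleigh length. The Gamma hyperprior with $\alpha=1+m/(4n)$ produces no zero variance. Nevertheless, for a fixed number of real spikes, all its KKT points are stable at separations down to $m^{-3/2}$, up to a logarithmic factor.

The results have several limitations. The constant in Theorem 3.5 has size $m^{O(m)}$, so that theorem concerns small noise. The same is true of Theorem 3.3 when $L$ is of order $m$. We have not shown that the exponent $3/2$ is optimal, and the thresholds for $\beta$ and $n$ in Section 4 are not quantitative. Complex amplitudes below the Rayleigh length and two-dimensional deblurring remain open.
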